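# Exact Parameter Conditions for the δ-Algorithmic Scheme for Set-Valued Paramonotone Variational Inequalities in ℝⁿ, n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The δ-algorithmic scheme projects onto half-spaces that separate a ball around the current iterate from the feasible set. We study it for solvable variational inequalities with an everywhere defined, paramonotone and maximal monotone operator, and we allow the relative radii of the balls to vary and to vanish. We give conditions on the radii and step sizes under which the whole sequence converges to a solution, with no coercivity or uniqueness assumption. Three classes of convex feasible sets are treated: arbitrary closed sets, closed sets with nonempty interior and, for nonincreasing steps, compact sets with $C^{1,\alpha}$ boundary. In dimension at least three, the conditions are also necessary for convergence on all problems of the respective class.

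**Key words:** *variational inequality, paramonotone operator, separating hyperplanes, step sizes, full convergence*

**Mathematics Subject Classification:** *47H05, 47J20, 49J40, 65K15*

## 1 Introduction

Given a nonempty, closed and convex set $C\subseteq\mathbb R^n$ and a point-to-set operator $T$ on $\mathbb R^n$, the Variational Inequality Problem (VIP) asks for $x^*\in C$ and $u^*\in T(x^*)$ such that

$$\langle u^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

The set of all such $x^*$ is written $\mathrm{SOL}(T,C)$.

The δ-algorithmic scheme of Censor and Gibali [7] shifts the iterate $x^k$ by at most $\beta_k$. It then projects onto a half-space whose boundary separates $C$ from the ball of radius $\delta\operatorname{dist}(x^k,C)$ around $x^k$. Gibali [10, Theorem 5.6] analyzed it for paramonotone, maximal monotone operators, with a fixed $\delta>0$, a coercivity condition, and steps satisfying

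$$\sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty.\tag{1.2}$$

That theorem states that the iterates are bounded and that their cluster points are solutions. It gives convergence when the solution is unique.

We remove coercivity and uniqueness, and we replace $\delta$ by a sequence $\delta_k\in[0,1]$. Group the indices into consecutive blocks on which $\sum\delta_k^q$ grows by about one, and let $B_m$ be the sum of the steps in the $m$-th block. For solvable problems with an everywhere defined, paramonotone and maximal monotone $T$, we prove that the whole sequence converges to a solution under (1.2) and the following condition.

| Case | Closed convex sets $C$ | $q$ | Condition |
|---|---|---|---|
| I | arbitrary | 2 | $\sum B_m^2<\infty$ |
| II | with nonempty interior | 1 | $\sum B_m^2<\infty$ |
| III | compact with $C^{1,\alpha}$ boundary (Definition 3.4); steps nonincreasing | 1 | $\sum B_m^{2+\alpha}<\infty$ |

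For $n\ge3$, the scheme fails on some problem of the class whenever one of these requirements is violated (Theorem 5.7). Square summability of the steps is needed even for unconstrained problems in the plane.

Section 2 reviews related work and Section 3 collects auxiliary results. The scheme is stated in Section 4. Section 5 proves sufficiency and then necessity, and Section 6 concludes.

## 2 Relation with Previous Work

Fukushima [9] replaced the projection onto $C$ by a projection onto a subgradient half-space, for strongly monotone operators. Bello Cruz and Iusem [4] extended this method to paramonotone point-to-set operators. The separation of balls, introduced for feasibility problems by Aharoni, Berman and Censor [1], was carried over to the VIP in [7] and [10]. Both [4] and [10] assume that there are $y\in C$ and a bounded set $D$ with

$$\langle u,x-y\rangle\ge0\quad\text{for all }x\notin D,\ u\in T(x).\tag{2.1}$$

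The same assumption is made for the paramonotone circumcentered method of Behling et al. [3]. It fails for every nonzero constant operator.

Convergence of the whole sequence is known for related methods. Bello Cruz and Iusem [5] obtain it without coercivity by using an inner loop that first brings the iterate close to $C$. Gibali, Reich and Zalas [11] treat strongly monotone Lipschitz operators in Hilbert space. Díaz Millán [8] treats maximal monotone operators by anchoring, with an oracle for the Minty gap.

Two ingredients below are borrowed. The quasi-Fejér argument of Lemma 5.1 is standard; see [2, 5]. Controlling infeasibility through the decrease of the distance to $C$ is familiar from random projection methods; see Nedić [13] and Wang and Bertsekas [15]. The latter paper, on strongly monotone problems, has a sufficient summability condition that couples the steps with relaxation parameters. To our knowledge, the block conditions, their dependence on the geometry of $C$, and their necessity for whole-sequence convergence are new.

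## 3 Preliminaries

We write $t_+=\max\{t,0\}$, and $\mathbb B(x,r)$ is a closed ball. The projection $P_S$ onto a nonempty, closed and convex set $S$ is nonexpansive, and

$$\|P_S(x)-y\|^2\le\|x-y\|^2-\|x-P_S(x)\|^2\quad\text{for all }y\in S.\tag{3.1}$$

**Definition 3.1.** An operator $T$ is *monotone* if $\langle u-u',x-x'\rangle\ge0$ whenever $u\in T(x)$ and $u'\in T(x')$. It is *paramonotone* if, in addition, equality implies $u\in T(x')$ and $u'\in T(x)$. A monotone operator is *maximal* if it has no proper monotone extension.

The following facts can be found in [6], [12] and [14].

**Lemma 3.2.** *(i) An everywhere defined maximal monotone operator on $\mathbb R^n$ has a closed graph and is bounded on bounded sets.*

*(ii) If $f:\mathbb R^n\to\mathbb R$ is convex, then $\partial f$ is maximal monotone and paramonotone, and $\mathrm{SOL}(\partial f,C)$ is the set of minimizers of $f$ over $C$.*

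*(iii) If $L:\mathbb R^2\to\mathbb R$ is concave in $t$ and convex in $\zeta$, then $(t,\zeta)\mapsto\partial_t(-L)\times\partial_\zeta L$ is maximal monotone.*

The next property is also well known [12].

**Lemma 3.3.** *Let $T$ be paramonotone, $x^*\in\mathrm{SOL}(T,C)$, $x\in C$ and $u\in T(x)$. If $\langle u,x-x^*\rangle\le0$, then $x\in\mathrm{SOL}(T,C)$.*

*Proof.* With $u^*$ from (1.1), we have $0\le\langle u^*,x-x^*\rangle\le\langle u,x-x^*\rangle\le0$. Hence $u^*\in T(x)$, and $\langle u^*,y-x\rangle=\langle u^*,y-x^*\rangle\ge0$ for all $y\in C$. □

**Definition 3.4.** Let $0<\alpha\le1$. A compact set $C$ is *$\alpha$-smooth* if $C=\{g\le0\}$ for a differentiable convex $g:\mathbb R^n\to\mathbb R$ that takes a negative value and whose gradient is $\alpha$-Hölder on bounded sets.

**Lemma 3.5.** *If $C$ is $\alpha$-smooth, there is $\Lambda$ such that, for every boundary point $y$ with unit outer normal $\nu$,*

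$$\operatorname{dist}(y+h,C)\le\Lambda\|h\|^{1+\alpha}\quad\text{whenever }\langle\nu,h\rangle\le0.$$

*Proof.* For $\|h\|\ge1$ this is trivial. For $\|h\|\le1$, the vector $\nu$ is a positive multiple of $\nabla g(y)$, so $g(y+h)$ is at most a constant times $\|h\|^{1+\alpha}$. If $g(y_0)<0$, convexity along the segment from $x$ to $y_0$ gives $\operatorname{dist}(x,C)\le\|x-y_0\|\,g(x)_+/|g(y_0)|$. Apply this to $x=y+h$. □

**Definition 3.6.** For $\delta_k\in[0,1]$ and $q\in\{1,2\}$, put $\tau_k=\sum_{i<k}\delta_i^q$. The *blocks* are the sets $I_m=\{k\ge0: m\le\tau_k<m+1\}$, $m\ge0$.

The sum of $\delta_k^q$ over a block is at most 2. If $\sum\delta_k^q=\infty$, every block is finite and nonempty.

**Lemma 3.7.** *Let $\sum\delta_k^q=\infty$ and $0<\theta\le1$. Let $Y_k,\gamma_k\ge0$ satisfy $Y_{k+1}\le(1-\theta\delta_k^q)Y_k+\gamma_k$. Put $\hat Y_m=\max_{k\in I_m}Y_k$ and $\Gamma_m=\sum_{k\in I_m}\gamma_k$. Then, in the norms of $\ell^r$,*

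$$\|\hat Y\|_r\le\frac{16}{\theta}\big(Y_0+\|\Gamma\|_r\big)\quad(1\le r<\infty),\qquad\|\hat Y\|_\infty\le Y_0+16\,\theta^{-2/3}\|\Gamma\|_3.$$

*Proof.* Iteration gives $Y_k\le Y_0e^{-\theta\tau_k}+\sum_{j<k}\gamma_je^{-\theta(\tau_k-\tau_{j+1})}$. If $k\in I_m$ and $j\in I_l$, then $\tau_k-\tau_{j+1}\ge m-l-2$. Therefore

$$\hat Y_m\le Y_0e^{-\theta m}+8\sum_{l\le m}e^{-\theta(m-l)}\Gamma_l.$$

Since $\sum_{i\ge0}e^{-\theta i}\le2/\theta$, the two estimates follow from Young's convolution inequality and Hölder's inequality. □

## 4 The δ-Algorithmic Scheme

Fix sequences $\beta_k>0$ and $\delta_k\in[0,1]$. The three cases are specified as follows.

- **Case I:** $C$ is arbitrary, $q=2$ and $\alpha=0$.
- **Case II:** $\operatorname{int}C\ne\emptyset$, $q=1$ and $\alpha=0$.
- **Case III:** $C$ is $\alpha$-smooth for a given $\alpha\in(0,1]$, $q=1$, and $\{\beta_k\}$ is nonincreasing.

In every case we put $p=1+\alpha$ and $B_m=\sum_{k\in I_m}\beta_k\in[0,\infty]$.

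**Condition 4.1.** $T$ is everywhere defined, paramonotone and maximal monotone, and $\mathrm{SOL}(T,C)\ne\emptyset$.

**Condition 4.2.** The steps satisfy (1.2).

**Condition 4.3.** $\sum_mB_m^{2+\alpha}<\infty$.

The last two conditions together imply $\sum\delta_k^q=\infty$, since otherwise some $B_m$ would be infinite.

> **Algorithm 1**
>
> **Initialization:** Choose any $x^0\in\mathbb R^n$.
>
> **Iterative step:** Given $x^k$, write $d_k=\operatorname{dist}(x^k,C)$.
>
> **(1)** Choose $u^k\in T(x^k)$. Put $v^k=-u^k/\max\{1,\|u^k\|\}$ and $z^k=x^k+\beta_kv^k$.
>
> **(2)** If $x^k\in\operatorname{int}C$, let $H_k$ be $\mathbb R^n$ or any closed half-space containing $C$. Otherwise choose a half-space
> $$H_k=\{x:\langle a^k,x-x^k\rangle\le-s_k\}\supseteq C,\qquad\|a^k\|=1,\quad s_k\ge\delta_kd_k.$$
>
> **(3)** Set $x^{k+1}=P_{H_k}(z^k)$.

**Remark 4.4.** Step (2) says that the boundary of $H_k$ separates $\mathbb B(x^k,\delta_kd_k)$ from $C$; necessarily $s_k\le d_k$. For constant $\delta_k$ this is Algorithm 3 of [10], apart from two points. First, formula (4.3) of [10], as printed, leaves an interior iterate fixed even when it is not a solution, so we perform the shift there too. Second, we omit the stopping tests $0\in T(x^k)$ and $x^{k+1}=x^k$. Neither test is ever triggered in our counterexamples. The full domain of $T$ is implicit in [10].

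## 5 Convergence

In the next three lemmas, $\{x^k\}$ is generated by Algorithm 1. We repeatedly use

$$\|x^{k+1}-P_{H_k}(x^k)\|\le\beta_k,\tag{5.1}$$

which holds by nonexpansiveness.

**Lemma 5.1.** *Assume Conditions 4.1 and 4.2, and let $x^*,u^*$ satisfy (1.1). Then*

$$\|x^N-x^*\|^2\le\|x^0-x^*\|^2+\sum_k\beta_k^2+2\|u^*\|\sum_{k<N}\beta_kd_k.\tag{5.2}$$

*If $\sum\beta_kd_k<\infty$, then $\{x^k\}$ converges to a point of $\mathrm{SOL}(T,C)$.*

*Proof.* Monotonicity and (1.1), applied at $P_C(x^k)$, give

$$\langle u^k,x^k-x^*\rangle\ge\langle u^*,x^k-x^*\rangle\ge-\|u^*\|d_k.$$

Thus $\gamma_k:=\|u^*\|d_k-\langle v^k,x^k-x^*\rangle\ge0$. Since $x^*\in H_k$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\beta_k\gamma_k+2\|u^*\|\beta_kd_k+\beta_k^2,$$

and (5.2) follows.

Suppose that $\sum\beta_kd_k<\infty$. Then $\|x^k-x^*\|$ converges for every solution $x^*$, and $\sum\beta_k(\gamma_k+d_k)<\infty$. Hence $\gamma_k+d_k\to0$ along a subsequence. By Lemma 3.2(i), along a further subsequence $x^k\to\bar x\in C$ and $u^k\to\bar u\in T(\bar x)$, with $\langle\bar u,\bar x-x^*\rangle=0$. By Lemma 3.3, $\bar x$ is a solution. So $\|x^k-\bar x\|$ converges, and its limit is zero. □

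In general, one projection is only guaranteed to reduce $d_k$ by a fraction of order $\delta_k^2$. When $C$ has an interior point, a comparable quantity is reduced by a fraction of order $\delta_k$.

**Lemma 5.2.** *Let $\mathbb B(0,\rho)\subseteq C$ with $\rho>0$, let $R\ge\rho$, and suppose that $\|x^k\|\le R$ for $k\le N$. Put $\theta=\rho/(6R)$, $Y_0=d_0$ and $Y_{k+1}=(1-\theta\delta_k)Y_k+\beta_k$. Then $d_k\le3Y_k$ for $k\le N$.*

*Proof.* Let $Q=C\cap\mathbb B(0,R)$. For $\|x\|\le R$ and $0\le t\le R$, define

$$h(x,t)=\operatorname{dist}\big(x,(1-t/R)Q\big)-2t.$$

This function is 1-Lipschitz in $x$, and for $t<t'$ it satisfies

$$t'-t\le h(x,t)-h(x,t')\le3(t'-t).$$

Moreover $h(x,R)<0$, and $h(x,0)=\operatorname{dist}(x,C)$ because $\|P_C(x)\|\le\|x\|$. Hence $h(x,\cdot)$ has a unique zero $\Phi(x)$. The function $\Phi$ is 1-Lipschitz, and $\Phi\le\operatorname{dist}(\cdot,C)\le3\Phi$.

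Let $k<N$, $x=x^k$ and $x'=P_{H_k}(x)$, so that $\|x'\|\le R$. Suppose that $s=\|x-x'\|>0$, and put $t=\Phi(x)>0$. Choose $y\in(1-t/R)Q$ with $\|x-y\|=2t$. By convexity, $\mathbb B(y,\rho t/R)\subseteq C\subseteq H_k$, so $\langle a^k,x'-y\rangle\ge\rho t/R$. Since $x=x'+sa^k$,

$$\|x'-y\|^2\le4t^2-2s\rho t/R,\qquad\text{whence}\qquad\|x'-y\|\le2t-\frac{s\rho}{2R}.$$

Thus $h(x',t)\le-3\theta s$, which gives $\Phi(x')\le\Phi(x)-\theta s$. This is trivially true for $s=0$ as well. Now $s\ge\delta_kd_k\ge\delta_k\Phi(x)$, so (5.1) yields

$$\Phi(x^{k+1})\le(1-\theta\delta_k)\Phi(x^k)+\beta_k.$$

By induction, $\Phi(x^k)\le Y_k$. □

On a smooth set, the projection also cancels most of the outward part of the shift.

**Lemma 5.3.** *Let $C$ be $\alpha$-smooth and put $e_k=d_k^{1/p}$. There are $K,\varepsilon>0$ such that, whenever $d_k\le\varepsilon$,*

$$e_{k+1}\le\max\big\{(1-\delta_k/4)e_k+3K\beta_k,\ \beta_k^{1/p}\big\}.$$

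*Proof.* If $x^k\in\operatorname{int}C$, then $d_{k+1}\le\beta_k$ by (5.1). Otherwise drop the index $k$ and write $x=y+d\nu$, where $y=P_C(x)$ and $\nu$ is the unit outer normal at $y$. Let $K=2(1+\Lambda)$, with $\Lambda$ from Lemma 3.5.

Since $\langle a,\cdot-x\rangle\le0$ on $C$, that lemma gives $\langle a,h\rangle\le d+\Lambda\|h\|^p$ whenever $\langle\nu,h\rangle\le0$. If $a\ne\nu$, take $h=t(a-\nu)/\|a-\nu\|$ with $t>0$. Then $\langle\nu,h\rangle\le0$ and $\langle a,h\rangle=t\|a-\nu\|/2$. Letting $t\downarrow e$, we obtain

$$\|a-\nu\|\le Ke^\alpha.$$

Next let $h=x^{k+1}-x$. Then $\|h\|\le s+\beta$ and $\langle a,h\rangle\le-s$, so $\langle\nu,h\rangle\le-s+Ke^\alpha(s+\beta)$. The projection of $d\nu+h$ onto $\{\langle\nu,\cdot\rangle\le0\}$ has norm at most $\|h\|$, because $d\nu$ projects to $0$. Lemma 3.5 therefore gives

$$d_{k+1}\le(d+\langle\nu,h\rangle)_++\Lambda\|h\|^p\le d-s+Ke^\alpha(s+\beta)+K(s^p+\beta^p).$$

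Choose $\varepsilon\le1$ so that $d\le\varepsilon$ implies $Ke^\alpha\le1/4$. Since $s\le d\le e$, we have $s^p\le se^\alpha$, and so

$$d_{k+1}\le(1-\delta/2)d+K\beta(e^\alpha+\beta^\alpha).$$

Finally, $E=(1-\delta/4)e+3K\beta$ satisfies

$$E^p=E^\alpha E\ge(1-\delta/4)^pd+3K\beta\max\{\tfrac34e^\alpha,\beta^\alpha\}\ge d_{k+1}.\qquad\square$$

**Theorem 5.4.** *In each of Cases I–III, if Conditions 4.1–4.3 hold, then every sequence generated by Algorithm 1 converges to a point of $\mathrm{SOL}(T,C)$.*

*Proof.* By Lemma 5.1 it suffices to show that $\sum\beta_kd_k<\infty$.

*Case I.* Apply (3.1) with $S=H_k$ and $y=P_C(x^k)$. Together with (5.1), this gives $d_{k+1}\le(1-\delta_k^2/2)d_k+\beta_k$. By Lemma 3.7,

$$\sum\beta_kd_k\le\|B\|_2\|\hat d\|_2<\infty.$$

*Case II.* After a translation, $\mathbb B(0,\rho)\subseteq C$. Let $R_N=\max\{\rho,\|x^0\|,\dots,\|x^N\|\}$. Lemmas 5.2 and 3.7 give

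$$\sum_{k<N}\beta_kd_k\le3\|B\|_2\,\frac{96R_N}{\rho}\,(d_0+\|B\|_2).\tag{5.3}$$

By (5.2), $R_N^2\le c(1+R_N)$ with $c$ independent of $N$. Hence $R_N$ is bounded, and (5.3) proves the claim.

*Case III.* Keep the notation of Case II. Now $B\in\ell^3$ and $C$ is bounded. Lemma 5.2 and the second estimate of Lemma 3.7 give $R_N\le c(1+R_N^{2/3})$, so $\{x^k\}$ is bounded. Applying these lemmas with a fixed $R$ shows that $\hat d\in\ell^3$. In particular, $d_k\to0$.

Choose $k_0$ such that Lemma 5.3 applies for $k\ge k_0$. Put $Y_k=e_k$ and $Z_k=0$ for $k\le k_0$, and for $k\ge k_0$ let

$$Y_{k+1}=(1-\delta_k/4)Y_k+3K\beta_k,\qquad Z_{k+1}=(1-\delta_k/4)Z_k+\beta_k-\beta_{k+1}.$$

As the steps are nonincreasing, $Z_k\ge0$. The number $\beta_{k+1}+Z_{k+1}=\beta_k+(1-\delta_k/4)Z_k$ is at least $\beta_k$ and at least $(1-\delta_k/4)^p(\beta_k+Z_k)$. So Lemma 5.3 and induction give $e_k\le Y_k+(\beta_k+Z_k)^{1/p}$. Consequently

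$$d_k\le2(Y_k^p+\beta_k+Z_k).$$

Lemma 3.7, with finitely many of the inputs $\gamma_k$ changed, shows that $\hat Y\in\ell^{p+1}$ and $\hat Z\in\ell^1$. By Hölder's inequality,

$$\tfrac12\sum\beta_kd_k\le\|B\|_{p+1}\|\hat Y\|_{p+1}^p+\sum\beta_k^2+\|B\|_\infty\|\hat Z\|_1<\infty.\qquad\square$$

### 5.1 Necessity of the conditions

We begin with Condition 4.2, for which no constraint is needed.

**Lemma 5.5.** *Let $n\ge2$ and suppose that Condition 4.2 fails. Then there are an everywhere defined, paramonotone and maximal monotone $T$ with $0\in T(0)$, and a sequence $x^{k+1}=x^k+\beta_kv^k$, with $v^k$ as in Algorithm 1, that does not converge to a zero of $T$. The sequence is bounded if $\{\beta_k\}$ is bounded.*

*Proof.* If $\sum\beta_k<\infty$, take $T=\partial\|\cdot\|$ and $\|x^0\|>\sum\beta_k$. If $\beta_k\not\to0$, take the same $T$ and let $x^0\neq0$ be such that $\|x^0\|$ is not a finite signed sum of steps. Then $\|x^{k+1}-x^k\|=\beta_k$ and $\|x^k\|\le\max\{\|x^0\|,\sup\beta_i\}$.

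It remains to consider $\beta_k\to0$ with $\sum\beta_k^2=\infty$. We work in the plane; for $n>2$, let $T$ act as the identity on the other coordinates.

**Step 1: the operator.** Let $1=\rho_1>\rho_2>\dots\to0$, to be chosen below, and let $\sigma_j=(-1)^j$. Fix $\psi\in C^2(\mathbb R)$ with $1\le\psi\le2$, with $\psi(t)=2-t^2/8$ on $[-2,2]$, and with $M:=\sup|\psi''|<\infty$. Put

$$\ell(t,s)=1+2^{-j}\psi(t-\sigma_j)\quad\text{for }\rho_{j+1}<s\le\rho_j,\qquad\ell(t,s)=2\quad\text{for }s>1,$$

$$L(t,\zeta)=\frac{\zeta^2}{2}+\int_0^{|\zeta|}\ell(t,s)\,ds-M(|t|-1)_+^2.$$

Since $\ell$ is positive and nondecreasing in $s$, the function $L$ is strictly convex in $\zeta$. It is $C^1$ in $t$. For $|t|\ne1$ we have $\partial_t^2L<0$, except that $\partial_t^2L=0$ when $\zeta=0$ and $|t|<1$. By Lemma 3.2(iii), $T_0=\{-\partial_tL\}\times\partial_\zeta L$ is maximal monotone.

Let $u\in T_0(t,\zeta)$ and $u'\in T_0(t',\zeta')$. The product $\langle u-u',(t-t',\zeta-\zeta')\rangle$ is the sum of the nonnegative numbers

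$$L(t,\zeta')-L(t,\zeta)-u_2(\zeta'-\zeta),\qquad L(t,\zeta)-L(t',\zeta)-u_1(t'-t),$$

and of the two obtained by exchanging primed and unprimed letters. If the product vanishes, then $\zeta=\zeta'$. If moreover $t\ne t'$, then $\zeta=0$ and $t,t'\in[-1,1]$, and $T_0$ equals $\{0\}\times[-1,1]$ at both points. Thus $T_0$ is paramonotone.

**Step 2: the iteration.** Let $c_0=1/(8+8\sup\beta_k)$ and $T=cT_0$, where $c\in[c_0,2c_0]$. Put $\gamma_k=c\beta_k\le1/4$, and start from $(t_0,\zeta_0)=(0,1/2)$. Let $m_j(\zeta)$ be the length of $[0,|\zeta|]\cap[\rho_{j+1},\rho_j]$. On $[-1,1]^2$ the values of $T$ have norm at most 1. So, as long as $\zeta_k\ne0$, we may take

$$t_{k+1}=t_k-\frac{\gamma_k}{4}\sum_j2^{-j}m_j(\zeta_k)(t_k-\sigma_j),\qquad\zeta_{k+1}=\zeta_k-\gamma_kg_k\operatorname{sign}\zeta_k,\tag{5.4}$$

where $g_k=|\zeta_k|+\ell(t_k,|\zeta_k|)\in[1,3]$. These formulas preserve the square $[-1,1]^2$.

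Once we fix the signs of $\zeta_0,\dots,\zeta_{k-1}$ and the intervals $(\rho_{j+1},\rho_j]$ containing their absolute values, $\zeta_k$ is a polynomial in $c$ that equals $1/2$ at $c=0$. There are only countably many such polynomials. Hence, whatever the $\rho_j$ are, we can choose $c$ so that $\zeta_k\ne0$ for all $k$.

Define $\omega_0=1$ and $\omega_{k+1}=\max\{\omega_k-c_0\beta_k,\,6c_0\beta_k\}$. Then $|\zeta_k|\le\omega_k$. Also $\omega_k\to0$, because $\beta_k\to0$ and $\sum\beta_k=\infty$. The numbers $\omega_k$ depend neither on $c$ nor on the $\rho_j$.

**Step 3: the radii.** Given $\rho_j$, choose a finite interval of indices $J_j$, lying after the previous ones, such that

$$\omega_k\le\rho_j\ \text{ for }k\in J_j,\qquad c_0^2\sum_{J_j}\beta_k^2\ge1+2^{j+6}.$$

Then choose $\rho_{j+1}\le\rho_j/2$ with $2c_0\rho_{j+1}\sum_{J_j}\beta_k\le1/8$.

Summing $\zeta_{k+1}^2\ge\zeta_k^2-6\gamma_k|\zeta_k|+\gamma_k^2$ over $J_j$ gives $\sum_{J_j}\gamma_k|\zeta_k|\ge2^{j+3}$. For $k\in J_j$, we have $m_i(\zeta_k)=0$ when $i<j$, and $|\zeta_k|-m_j(\zeta_k)=\sum_{i>j}m_i(\zeta_k)\le\rho_{j+1}$. Hence (5.4) gives

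$$|t_{k+1}-\sigma_j|\le\big(1-2^{-j-2}\gamma_k|\zeta_k|\big)|t_k-\sigma_j|+\gamma_k\rho_{j+1}.$$

At the end of $J_j$, the distance from $t_k$ to $(-1)^j$ is therefore at most $2\exp(-2)+1/8<1/2$. So $\{t_k\}$ diverges. □

For Condition 4.3, we construct cuts that keep the iterates infeasible. We then tilt them slightly, so that the iterates move back and forth along a segment of solutions.

**Lemma 5.6.** *Let $n\ge3$ and assume Condition 4.2. In each of Cases I–III there are a compact set $C$ of the corresponding class, a subdifferential $T$ satisfying Condition 4.1, and a sequence generated by Algorithm 1 from $x^0\in C$, which converges to a solution only if Condition 4.3 holds.*

*Proof.* **Step 1: the problems.** Write $x=(t,w,y)$ with $t\in\mathbb R$, $w=(\xi,\zeta)\in\mathbb R^2$ and $y\in\mathbb R^{n-3}$. In Case I let $W=\{0\}\subset\mathbb R^2$ and $C=[-1,1]\times W\times\{0\}$. In Cases II and III let

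$$g(w)=\xi+(-\xi-1)_+^2+|\zeta|^p,\qquad W=\{g\le0\},\qquad C=\{g(w)+(|t|-1)_+^2+\|y\|^2\le0\}.$$

Each $C$ belongs to its class. Since $g\ge-5/4$, in all cases $C\subseteq[-3,3]\times W\times\mathbb R^{n-3}$. For $|t|\le1/2$ we have $\operatorname{dist}((t,w,0),C)=\operatorname{dist}(w,W)$, and $(t,w,0)\in\operatorname{int}C$ if and only if $w\in\operatorname{int}W$.

Let $\sigma=1$ if $\zeta\ge0$, and $\sigma=-1$ otherwise. Put

$$f(w)=-\xi,\qquad v=(1,0)\qquad\text{in Cases I and II},$$

$$f(w)=(|\zeta|-\xi)/\sqrt2,\qquad v=(1,-\sigma)/\sqrt2\qquad\text{in Case III}.$$

Then $-v\in\partial f(w)$, $\|v\|=1$ and $\langle v,w\rangle=-f(w)$. Let $T$ be the subdifferential of $(t,w,y)\mapsto f(w)$. Since $f(w)\ge\|w\|/\sqrt2$ on $W$, the solutions are the points of $C$ with $w=0$. As $f$ is 1-Lipschitz, we also have

$$f(w)\ge\tfrac12\|w\|-2\operatorname{dist}(w,W)\quad\text{for all }w.\tag{5.5}$$

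**Step 2: a planar sequence.** We first run Algorithm 1 for $f$ and $W$, starting from $w^0=0$. We omit the index $k$, write $d=\operatorname{dist}(w,W)$, and mark the next iterate by a superscript $+$. Let $U$ be a sufficiently small disc around $0$.

If $w\in\operatorname{int}W$, we make no cut. If $w\in U\setminus\operatorname{int}W$, and either $\delta\le1/4$ or $d=0$, we make the *shallow* cut described below. Otherwise we make an *exact* cut: $s=d$, and $a$ is a unit outer normal at $P_W(w)$ with $w=P_W(w)+da$.

Whenever $\langle a,v\rangle\ge0$, the new iterate lies on the cutting line and equals

$$w^+=w+\beta v-\lambda a,\qquad\lambda=s+\beta\langle a,v\rangle.\tag{5.6}$$

Let $\mu=\langle a,w\rangle-s-\max_W\langle a,\cdot\rangle$ be the gap between that line and $W$. Every shallow cut will satisfy

$$s\ge\delta d,\qquad\langle a,v\rangle\ge0,\qquad\mu\ge0,\qquad\lambda\mu\ge\beta(d-\beta)/24.\tag{5.7}$$

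*Case I.* We maintain $\xi\ge0$. An exact cut then has $\langle a,v\rangle\ge0$ and gives $\xi^+=\beta(1-a_1^2)\ge0$. For a shallow cut with $d=0$, take $a=(0,1)$ and $s=0$, so that $\xi^+=\beta$. For $d>0$, take

$$\epsilon=\max\big\{\delta,\tfrac14\min\{1,\sqrt{\beta/d}\}\big\},\qquad s=\epsilon d,\qquad a_1=2\epsilon\xi/d,\qquad a_2=\sigma\sqrt{1-a_1^2}.$$

As $|a_2|\ge2\epsilon\ge2\epsilon|\zeta|/d$, we have $\langle a,w\rangle\ge2\epsilon d$. Thus $\lambda,\mu\ge\epsilon d$, so $\lambda\mu\ge\min\{d^2,\beta d\}/16$, and (5.7) holds. Also $\xi^+=(1-2\epsilon^2)\xi+\beta(1-a_1^2)\ge0$. Since $a_1^2\le1/4$ and $\epsilon^2\le\delta^2+\beta/(16d)$,

$$\xi^+\ge\xi+\beta/2-2\delta^q\|w\|.\tag{5.8}$$

In the other two cases put $G=\xi+|\zeta|^p$. The set $W$ is contained in $\{G\le0\}$ and coincides with it near $0$. On $U\setminus\operatorname{int}W$ we have $d\le G\le2\|w\|$, and exact cuts there satisfy $\langle a,v\rangle\ge0$.

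*Case II.* Take $a=(1,\sigma)/\sqrt2$ and $s=\delta d$. Then $\mu=G/\sqrt2-s\ge d/4$ and $\lambda\ge\beta/\sqrt2$. Moreover $\xi^+=\xi+\beta/2-\delta d/\sqrt2$. So (5.7) and (5.8) hold.

*Case III.* We describe the cut for $\zeta\ge0$; for $\zeta<0$ it is reflected. Let $\varphi=|\cdot|^p$ and

$$D(\zeta,r)=\varphi(\zeta)-\varphi(r)-\varphi'(r)(\zeta-r).$$

On $[-M,M]$, the function $\varphi$ is strongly convex with modulus $\alpha M^{\alpha-1}$. Choose $r\ge\zeta$ with $D(\zeta,r)=G/2$. If $r\ge2\zeta$, then $D(\zeta,r)\ge\alpha r^p/8$. Hence

$$r\le\max\{2|\zeta|,(4G/\alpha)^{1/p}\},\tag{5.9}$$

and $\varphi'(r)\le1/2$ when $U$ is small. Take

$$N=\sqrt{1+\varphi'(r)^2},\qquad a=(1,\varphi'(r))/N,\qquad s=\delta d.$$

Since $N\max_W\langle a,\cdot\rangle\le r\varphi'(r)-\varphi(r)$, we get $\mu\ge G/(2N)-s\ge d/6$. Also $\langle a,v\rangle\ge1/4$, so (5.7) holds.

By (5.6), $\zeta^+=\zeta-\Delta$ with $\Delta\ge\beta/\sqrt2$, and $\xi^+=\xi+\varphi'(r)\Delta-Ns$. Therefore

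$$G^+=G-Ns+\big(\varphi'(r)-\varphi'(\zeta)\big)\Delta+D(\zeta-\Delta,\zeta).$$

Put $K=\alpha\max\{r,\Delta\}^{\alpha-1}$. Strong convexity gives $D(\zeta-\Delta,\zeta)\ge K\Delta^2/2$ and

$$G/2\le\big(\varphi'(r)-\varphi'(\zeta)\big)(r-\zeta)\le\big(\varphi'(r)-\varphi'(\zeta)\big)^2/K.$$

Thus $G^+\ge(1-2\delta)G+\Delta\sqrt{KG/2}+K\Delta^2/2$. For $\delta\le1/4$ this implies

$$\sqrt{G^+}\ge(1-2\delta)\sqrt G+\tfrac15\beta\sqrt K.\tag{5.10}$$

In all cases $w^+\ne w$. Indeed, equality would require a cut with $s=0$ and $a=v$. No shallow cut has $a=v$. For an exact cut, $w$ would minimize $f$ over $W$, so $w=0$, where the cut is shallow.

**Step 3: tilting the cuts.** We build $x^k=(t_k,w^k,0)$ with $t_0=0$ and $|t_k|\le1/2$. At a step that is not shallow, keep $t$ fixed and use the cylinder over the planar half-plane, or $\mathbb R^n$ if there is no cut. At a shallow step, choose $|\kappa|\le\mu/4$ and put

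$$t^+=t-\lambda\kappa,\qquad H=\{(t',w',y'):\kappa(t'-t^+)+\langle a,w'-w^+\rangle\le0\}.$$

On $C$ the first term is at most $4|\kappa|\le\mu$ and the second is at most $-\mu$, so $C\subseteq H$. Since $\lambda\ge s$, the point $x^k$ lies at distance

$$(\lambda\kappa^2+s)/\sqrt{1+\kappa^2}\ge s\ge\delta d$$

from $H$. By (5.6), the shifted point projects to $(t^+,w^+,0)$. So this is a valid step of Algorithm 1.

Choose $\kappa$ so that $|t^+-t|=\min\{\lambda\mu,1\}/4$. Move $t$ upward until it reaches or passes $1/4$, then downward until it reaches or passes $-1/4$, and so on. This keeps $|t_k|\le1/2$.

Assume from now on that $x^k$ converges to a solution. Then $w^k\to0$. As $t_k$ converges, $\sum\lambda_k\mu_k<\infty$ over the shallow steps. By (5.7) and Condition 4.2,

$$\sum_{k\text{ shallow}}\beta_kd_k<\infty.\tag{5.11}$$

**Step 4: a convergent series.** At interior steps, $\xi$ increases by at least $\beta_k/\sqrt2$. Since $\sum\beta_k=\infty$, we have $w^k\in U\setminus\operatorname{int}W$ for some arbitrarily large $k$. By (5.6), the next iterate is again outside $\operatorname{int}W$. So eventually every step is a cut satisfying (5.6), and every step with $\delta_k\le1/4$ is shallow. For these late steps, (3.1), (5.5) and $\lambda\ge s$ give

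$$\|w^+\|^2\le\|w\|^2-\beta\|w\|+4\beta d+\beta^2-s^2.$$

For an exact cut, $4\beta d-s^2\le4\beta^2$. Together with (5.11), this proves

$$\sum_k\beta_k\|w^k\|<\infty.\tag{5.12}$$

**Step 5: light intervals.** Call an interval of indices $J$ *light* if $\sum_J\delta_k^q\le1/16$. All steps of a late light interval are shallow. We claim that there is $c>0$ with the following property. If $J$ is late and light, $A:=\sum_J\beta_k\le1$, and $\beta_k\le A/100$ on $J$, then

$$\sum_J\beta_k\|w^k\|\ge cA^{2+\alpha}.\tag{5.13}$$

Split $J$ into consecutive intervals $J^1,J^2,J^3$, each with step sum at least $A/4$. Let $j$ be the first index of $J^3$.

Suppose first that $\|w^k\|\ge A/20$ for some $k\in J^2\cup\{j\}$. Immediately before $k$ there is a subinterval of $J$ with step sum between $A/50$ and $3A/100$. Since $\|w^{i+1}\|\le\|w^i\|+\beta_i$, we have $\|w^i\|\ge A/50$ on that subinterval. This gives (5.13).

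Otherwise $\|w^k\|<A/20$ on $J^2\cup\{j\}$. In Cases I and II this is impossible: by (5.8), $\xi$ increases across $J^2$ by at least $A/8-A/160>A/10$.

In Case III, note that $\prod_J(1-2\delta_k)\ge7/8$. If $G_k\ge A^p$ for some $k\in J^2$, then (5.10) gives $\sqrt{G_i}\ge\frac78A^{p/2}$ on $J^3$. If not, then on $J^2$ we have $r\le4A/\alpha$ by (5.9), and $\Delta\le A/10$. Hence $K\ge K_0:=\alpha(4A/\alpha)^{\alpha-1}$ on $J^2$, and (5.10) gives

$$\sqrt{G_i}\ge\tfrac78\cdot\tfrac15\cdot\tfrac A4\sqrt{K_0}\quad\text{on }J^3.$$

Either way, $2\|w^i\|\ge G_i\ge c'A^p$ on $J^3$, with $c'>0$ depending only on $\alpha$. This proves (5.13).

**Step 6: the blocks.** A late light interval with step sum above 1 would contain a subinterval with sum in $[1/2,1]$. As $\beta_k\to0$, (5.12) and (5.13) exclude this sufficiently far out. In particular no tail of the index set is light. So $\sum\delta_k^q=\infty$, and all blocks are finite.

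Let $A_m$ be the largest step sum of a light subinterval of $I_m$ (zero if there is none), and let $b_m=\max_{I_m}\beta_k$. Remove from $I_m$ a maximal initial light interval, possibly empty, together with the next index, and repeat. Each complete removal takes more than $1/16$ from a total $\sum_{I_m}\delta_k^q\le2$. Hence $B_m\le32(A_m+b_m)$.

For large $m$, either $A_m\le100\,b_m$ or, by (5.13), $cA_m^{2+\alpha}\le\sum_{I_m}\beta_k\|w^k\|$. Since $\sum b_m^2<\infty$, (5.12) yields $\sum B_m^{2+\alpha}<\infty$. □

We can now state the main result.

**Theorem 5.7.** *Let $n\ge3$, $\beta_k>0$ and $\delta_k\in[0,1]$. Fix one of Cases I–III; in Case III the steps are assumed nonincreasing. The following statements are equivalent.*

*(i) For every $C\subseteq\mathbb R^n$ of the corresponding class and every $T$ satisfying Condition 4.1, every sequence generated by Algorithm 1 converges to a point of $\mathrm{SOL}(T,C)$.*

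*(ii) $\sum_k\beta_k=\infty$, $\ \sum_k\beta_k^2<\infty$ and $\ \sum_mB_m^{2+\alpha}<\infty$.*

*The implication (ii) ⇒ (i) holds in every dimension.*

*Proof.* Theorem 5.4 gives (ii) ⇒ (i). Assume (i). If Condition 4.2 failed, the sequence of Lemma 5.5 would contradict (i). Here we take $C=\mathbb R^n$ in Cases I and II. In Case III we take a ball around $0$ containing the closure of the sequence in its interior; solutions in $\operatorname{int}C$ are zeros of $T$. So Condition 4.2 holds, and Lemma 5.6 gives Condition 4.3. □

### 5.2 Special cases

**Fixed radius.** If $\delta_k\equiv\delta>0$, the blocks have bounded cardinality, so Condition 4.3 follows from (1.2). Thus, in the setting of [10, Theorem 5.6] as read in Remark 4.4, the whole sequence converges without (2.1) and without uniqueness. By Lemma 5.5, for $n\ge2$ no other step sequences give this guarantee.

**Power laws.** Let $\beta_k=(k+1)^{-a}$ and $\delta_k=(k+1)^{-b}$, with $1/2<a\le1$ and $b\ge0$. If $qb\ge1$, then $\beta_k\ge\delta_k^q$ and Condition 4.3 fails. If $qb<1$, then $B_m$ is of exact order $m^{(qb-a)/(1-qb)}$. Hence Condition 4.3 holds precisely when

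$$b<a-\tfrac12\quad\text{(Case I)},\qquad b<2a-1\quad\text{(Case II)},\qquad b<\frac{(2+\alpha)a-1}{1+\alpha}\quad\text{(Case III)}.$$

For $a=3/4$ and Cases I, II and III with $\alpha=1$, the thresholds are $1/4$, $1/2$ and $5/8$.

**Rare cuts.** In Cases I and II, the proof of Theorem 5.4 uses only $C\subseteq H_k$ and $\operatorname{dist}(x^k,H_k)\ge\delta_kd_k$. So one may take $H_k=\mathbb R^n$ whenever $\delta_k=0$. Let $\beta_k=1/(k+1)$, and make a cut with a fixed $\delta>0$ only at the indices $j+\lfloor\exp(j^\gamma)\rfloor$, where $0<\gamma<1/2$. Then $B_m=O(m^{\gamma-1})$ is square summable. Under Condition 4.1 the sequence therefore converges to a solution, although only $O((\log N)^{1/\gamma})$ cuts are made in the first $N$ iterations.

## 6 Conclusions

For solvable problems with everywhere defined, paramonotone and maximal monotone operators, the δ-algorithmic scheme converges without coercivity or uniqueness, and its radii may tend to zero. An interior point enlarges the admissible range of parameters, and a smooth boundary enlarges it further. For $n\ge3$ we have determined this range exactly in three classes of feasible sets.

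Exactness refers to the worst case over a class and over the admissible cuts, so a particular problem or cutting rule may tolerate more. We have not determined the exact range for variable radii when $n\le2$, or for smooth sets with nonmonotone steps.
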